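\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\HS}{\mathrm{HS}}

\title{Sparse Random Block Matrices:\\ universality in total variation and local law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the adjacency and Laplacian block matrices of an Erd\H{o}s--R\'enyi graph with $N$ vertices and average degree $Z$, whose edges carry independent $d\times d$ blocks $X=VV^T$. The $d\times r$ matrix $V$ is isotropic and satisfies the Hanson--Wright inequality, and $t=rZ/d$ is fixed.

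For finite rank, when $N\to\infty$ and then $d\to\infty$, the spectral moments are known to approach those of the Effective Medium and Marchenko--Pastur distributions. We prove that the spectral distributions converge in total variation, for every rank $r=o(d)$. On compact intervals of the bulk away from the origin, the distance is $O(1/Z)$ and the singular part has mass $O(e^{-cZ})$. The same holds for random regular graphs.

For Erd\H{o}s--R\'enyi graphs of finite size $N\ge4Z$ we prove a local law on such intervals, at resolution $\eta$. Its error is small as soon as $Z$ and $N\eta/r$ are large, even if $Z$ does not grow with $N$. For large $Z$ the corresponding eigenvectors have, on average, most of their weight on vertices carrying weight $O(r/N)$.
\end{abstract}

\section{Introduction}

This paper concerns two real symmetric matrices of order $Nd$, made of $d\times d$ blocks:
\begin{equation}
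A_{ij}=\alpha_{ij}X_{ij},\qquad
L_{ij}=\delta_{ij}\sum_l\alpha_{il}X_{il}-\alpha_{ij}X_{ij},\qquad i,j=1,\dots,N .
\end{equation}
Here $(\alpha_{ij})$ is the adjacency matrix of the Erd\H{o}s--R\'enyi graph with edge probability $Z/N$. The blocks $X_{ij}=X_{ji}$ are independent copies of $X=VV^T$, independent of the graph, where $V$ is a real random $d\times r$ matrix. For $r=1$, $L$ is a mean-field model of the Hessian of a network of springs \cite{Pa,CKMZ,BPPS}. We fix $t>0$ and always assume $rZ/d=t$. Thus $Z\to\infty$ means exactly $r=o(d)$.

The limiting distribution $\mu$ is the probability measure whose Stieltjes transform $m(z)=\int(x-z)^{-1}d\mu(x)$ solves
\begin{equation}\label{limit}
\begin{aligned}
zm^3+(1-t)m^2-zm-1&=0 &&\text{for }A,\\
2zm^2+(z+2-t)m+1&=0 &&\text{for }L .
\end{aligned}
\end{equation}
These are the Effective Medium Approximation \cite{SC} and the Marchenko--Pastur distribution; see \cite[Theorems 1.4, 1.5]{DL} for existence. The leading coefficients in \eqref{limit} vanish only at $z=0$, so the algebraic function $m$ extends continuously to $\mathbb R\setminus\{0\}$. Hence $\mu=w_0\delta_0+\rho(E)\,dE$, with $\rho$ continuous off the origin. Substituting $m\sim-w_0/z$ gives $w_0\le(1-t)_+$ for $A$ and $w_0\le(1-t/2)_+$ for $L$. A \emph{bulk interval} is a compact interval contained in the open set $\{E\ne0:\rho(E)>0\}$.

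Convergence of the moments to those of $\mu$ was conjectured in \cite{CKMZ} and proved in \cite{PC}, for $r=1$ and vectors uniform on the sphere. Cicuta and Pernici \cite{CP} extended it to finite rank and to several measures on the vectors, in the limit $N\to\infty$ followed by $d\to\infty$. They attributed this universality to concentration of measure. Dembczak-Ko{\l}odziejczyk and Lytova \cite{DL} proved weak convergence in probability when $N$ and $d$ grow together, for $r=1$ and bounded isotropic vectors, under a concentration hypothesis weaker than ours. These results count the eigenvalues in intervals of fixed length. They do not show that a density converges, or even that the distribution at finite $d$ has an absolutely continuous part.

Finer results are known for related ensembles. Local laws hold for sample covariance matrices whose columns have concentrated quadratic forms \cite{MM}. The matrix $L$ is a sample covariance matrix, but each column lives on two vertices, so the form given by the projection onto half of the vertices does not concentrate. For scalar entries, Arras and Bordenave \cite{AB} found absolutely continuous spectrum on Poisson trees of large degree. Recent preprints treat the local statistics of Erd\H{o}s--R\'enyi graphs of diverging degree \cite{ER} and of regular graphs of fixed degree with weak diagonal disorder \cite{OA}. We use none of these results.

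Our goal is universality of the density itself, with one hypothesis on the blocks.

\medskip\noindent\textbf{Assumption.} The vector $y\in\mathbb R^{dr}$ of the entries of $\sqrt d\,V$ satisfies $\E yy^T=1$ and, for all real matrices $Q$ and all $u>0$,
\begin{equation}\label{HW}
\Prob\big(|y^TQy-\tr Q|>u\big)\le2\exp\Big(-\frac1K\min\Big(\frac{u^2}{\|Q\|_\HS^2},\frac u{\|Q\|}\Big)\Big).
\end{equation}

The Hanson--Wright inequality \eqref{HW} holds for independent centered sub-gaussian entries \cite{RV}, and for centered vectors with Gaussian concentration of convex Lipschitz functions \cite{Ad}. With the isotropic normalization, it therefore covers independent columns that are Gaussian or uniform on a sphere, a ball or a cube, as well as uniform orthonormal frames. These are the measures with equally distributed columns considered in \cite{CP}.

Let $M$ be $A$ or $L$, and let $\mu_N$ be its empirical spectral distribution. For $z=E+i\eta$ put
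\[
G=(M-z)^{-1},\qquad g_i=\frac1d\tr G_{ii},\qquad \omega=\frac r{N\eta}.
\]
Constants $c,C,C_0,\dots$ depend only on $t$, $K$ and the bulk interval $I$.

\begin{theorem}[spectral density]\label{T1}
Let the graph be Erd\H{o}s--R\'enyi or uniformly random $Z$-regular. Let $\mu_d$ be any weak limit point of $\E\mu_N$ as $N\to\infty$, with $d,r,Z$ and the law of $V$ fixed. Under the Assumption, for every bulk interval $I$,
\[
|\mu_d-\mu|(I)\le\frac CZ,\qquad \mu_d^{\rm sing}(I)\le Ce^{-cZ}.
\]
Moreover $|\mu_d-\mu|(\mathbb R)\to0$ as $Z\to\infty$, uniformly in $d$, $r$ and the law of $V$, for given $t$ and $K$.
\end{theorem}

\begin{theorem}[local law]\label{T2}
Let the graph be Erd\H{o}s--R\'enyi with $N\ge4Z$, let the Assumption hold, and let $I$ be a bulk interval. There is $C_0\ge1$ such that, for all $E\in I$, $\eta>0$ and $i$, the event $\mathcal E_i=\{\|G_{ii}\|\le C_0\}$ satisfies
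\begin{align*}
\Prob(\mathcal E_i^c)&\le C(e^{-cZ}+\omega),\\
\E\,|g_i-m|^2\,\mathbf 1_{\mathcal E_i}&\le C(Z^{-1}+\omega),\\
\big|\E\,(g_i-m)\mathbf 1_{\mathcal E_i}\big|&\le C(Z^{-1}+\sqrt\omega).
\end{align*}
\end{theorem}

\begin{theorem}[eigenvalue counts and eigenvectors]\label{T3}
Keep the hypotheses of Theorem \ref{T2}.

(a) Partition $\mathbb R$ into intervals $J$ of length $b$. If $Z\to\infty$, $b\to0$ and $Nb/r\to\infty$, then $\E\sum_J|\mu_N(J)-\mu(J)|\to0$.

(b) Let $u^\beta=(u^\beta_1,\dots,u^\beta_N)$, $u_i^\beta\in\mathbb R^d$, be an orthonormal eigenbasis of $M$, with eigenvalues $E_\beta$. For every $\kappa\ge1$,
\[
\E\,\frac1{Nd}\sum_{\beta:\,E_\beta\in I}\ \sum_i\|u^\beta_i\|^2\,
\mathbf 1\Big\{\|u_i^\beta\|^2>\frac{\kappa r}N\Big\}\le C\big(e^{-cZ}+\kappa^{-1/2}\big).
\]
\end{theorem}

For fixed $d$ and $r$, the scale $r/N$ has the order of the mean eigenvalue spacing. For growing $d$ that spacing is $1/(Nd)$, which we do not reach.

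The proof rests on the low rank of the blocks. A resonant neighbor of a vertex changes its resolvent block by a matrix of rank at most $r$, and the other neighbors prevent this change from being large. So we need to control only the fraction of resonant neighbors, and not the strength of the resonances.

Several tools are borrowed. Continuity in $\eta$ comes from the theory of local laws \cite{ESY}, the restriction to typical vertices resembles \cite{ADK}, and contraction of the cavity equation is the method of \cite{FHS,AB}. We also use the barrier method of \cite{BSS,SV}, nearly sparse vectors as in \cite{RV2}, and a symmetry argument in the spirit of \cite{Ch}.

Section 2 evaluates the expectations attached to one vertex and proves Theorem \ref{T2}. Section 3 deduces Theorems \ref{T1} and \ref{T3}.

\section{Expectations}

In this section $z$ belongs to $\mathcal D=\{E+i\eta:E\in I,\ \eta>0\}$. We may assume that $Z$ is large and $\omega$ is small, since otherwise Theorem \ref{T2} holds by enlarging $C$. Scalars are identified with multiples of the identity, and $\im T=(T-T^*)/2i$. A vector $f\in\mathbb C^{rk}$ is divided into $k$ groups of $r$ coordinates. For $B\subset\{1,\dots,k\}$, $f_B$ is its part on the groups in $B$, and submatrices are denoted similarly.

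\subsection{Random blocks $X$ of rank $r$}

Multiplying $V$ by an independent random sign changes neither $X$ nor the Assumption. We therefore take $V$ centered.

\begin{lemma}\label{blocks}
(a) For every complex $d\times d$ matrix $D$, the matrix $V^TDV-d^{-1}\tr D$ has mean zero, and its squared norm has mean at most $C\|D\|^2/Z$.

(b) Let $Z/2\le k\le2Z$, and let $\bV=(V_1,\dots,V_k)$ consist of independent copies of $V$. There are constants $C_1,c_1,\varepsilon>0$ such that, with probability at least $1-Ce^{-cZ}$, we have $\|\bV\|\le C_1$ and
\begin{equation}\label{spread}
\|(\bV^T\bV p_B)_{B^c}\|\ge c_1\|p_B\|\qquad\text{for all }p\in\mathbb C^{rk}\text{ and all }|B|\le\varepsilon k .
\end{equation}
\end{lemma}

\begin{proof}
(a) The mean vanishes by isotropy. Take $D$ real with $\|D\|\le1$. Apply \eqref{HW} to $Q=pp'^T\otimes D$, with $p,p'$ in a $1/4$-net of the unit sphere of $\mathbb R^r$. The norm then exceeds $u$ with probability at most $\exp(Cr-cd\min(u,u^2))$. Integrate this bound and use $r/d=t/Z$.

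(b) The concatenation of independent copies of $y$ satisfies \eqref{HW} with a constant depending only on $K$. This follows from the proof of \cite{RV}, with blocks in place of coordinates. Indeed, by \eqref{HW}, the centered diagonal blocks of the form have joint Laplace transform at most $\exp(Cv^2\|Q\|_\HS^2)$ at $|v|\le c/\|Q\|$. The off-diagonal part is decoupled by a random bipartition and obeys the same bound by Gaussian comparison, because \eqref{HW} for rank-one $Q$ makes $y$ sub-gaussian.

Thus, for fixed real unit vectors $p,w$ and a fixed set $J$, each of
\[
\big|\|\bV p\|^2-1\big|,\qquad \big|\|\bV_J^Tw\|^2-r|J|/d\big|
\]
exceeds $u$ with probability at most $2\exp(-cd\min(u,u^2))$. A net in $w$ gives $\|\bV\|\le C_1$.

Now fix $B$ with $|B|\le\varepsilon k\le k/2$. Use a $1/4$-net for the unit vectors supported on $B$ and, conditionally on $\bV_B$, one for the unit vectors in the range of $\bV_B$. Each has at most $9^{2\varepsilon td}$ points. Outside probability $C\,9^{2\varepsilon td}e^{-cd}$ we obtain $\|\bV p_B\|^2\ge\|p_B\|^2/2$ for all $p$, and $\|\bV_{B^c}^Tw\|^2\ge t\|w\|^2/8$ on that range. There are at most $(e/\varepsilon)^{2\varepsilon td}$ sets $B$. Take $\varepsilon$ small and use $d\ge Z/t$.
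\end{proof}

\subsection{The limiting equation}

Put $\sigma(h)=-h$ for $A$ and $\sigma(h)=(1+h)^{-1}$ for $L$. Let $s=\sigma(m)$ and
\[
P(a)=(1+za)(1+sa)-tsa .
\]
In both cases \eqref{limit} reads $P(m)=0$, so that
\begin{equation}\label{factor}
P(a)=(a-m)(zsa-1/m).
\end{equation}
On $\mathcal D$ the quantities $m$, $s$, $zm$ and $1/z$ are bounded. For $\eta\le1$ we have $\im m\ge c$ and $-\im s\ge c$. Since $(1+sm)(t-1-zm)=t$, we also have $|1+sm|\ge c$. Define
\begin{equation}\label{lambda}
\lambda=\frac{t\,m\,\sigma'(m)}{(1+sm)(zsm-1/m)} .
\end{equation}

\begin{lemma}\label{stable}
Uniformly on $\mathcal D$:

(i) $|sx-z|\ge c$ for all $x\ge0$;

(ii) $|zsa-1/m|\ge c|z|$ whenever $\im a\ge0$ and $|a|\le1/\eta$;

(iii) $|\lambda|\le1-c$.
\end{lemma}

\begin{proof}
For (i), use $|z|\ge c$ when $x$ is small, and $\im(z-sx)=\eta+x|\im s|$ otherwise. For large $\eta$, (ii) and (iii) follow from $|m|\le1/\eta$. By compactness it remains to prove strict inequalities at each point with $E\in I$ and $\eta\ge0$.

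A root $a$ of $P$ satisfies $a\ne0$, $1+sa\ne0$ and $z=-1/a+ts/(1+sa)$. The imaginary part of this equation is
\begin{equation}\label{ward}
\eta+\frac{t\,|\im s|}{|1+sa|^2}=\frac{\im a}{|a|^2}\Big(1-\frac{|1+za|^2}t\Big).
\end{equation}
The left side is positive. Hence a root with $\im a\ge0$ has $|1+za|^2<t$. The product of $1+za$ over the two roots is $t$. Therefore the second root $1/(zsm)$ has negative imaginary part, which gives (ii).

Using $P(m)=0$, write $\lambda=\beta/(1-\gamma)$ with
\[
\beta=-\frac{t\,m^2\sigma'(m)}{(1+sm)^2},\qquad \gamma=\frac{t\,s^2m^2}{(1+sm)^2}=\frac{(1+zm)^2}t .
\]
Since $|\im s|=|\sigma'(m)|\im m$, equation \eqref{ward} at $a=m$ becomes $1-|\beta|-|\gamma|=\eta|m|^2/\im m$. This gives $|\lambda|<1$ for $\eta>0$. For $\eta=0$ the number $1+Em$ is not real, so $\gamma\notin[0,\infty)$ and $|1-\gamma|>1-|\gamma|=|\beta|$.
\end{proof}

\subsection{The resolvent at one vertex}

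Let $\delta\in(0,1)$ be a small constant, to be chosen below. For an $r\times r$ matrix $h$ put $\varphi(h)=\min(\|h-m\|^2,\delta^2)$. Let $\ell(h)$ be the point of the disc $\{|v|\le\delta\}$ nearest to $r^{-1}\tr h-m$. Both functions are Lipschitz, and $|\ell|^2\le\varphi$. With $\E_V$ denoting the average over a new copy of $V$, set
\[
\varphi_i=\E_V\varphi(V^TG_{ii}V),\quad \ell_i=\E_V\ell(V^TG_{ii}V),\quad
\Phi=\frac1N\sum_i\varphi_i,\quad \Lambda=\frac1N\sum_i\ell_i .
\]
Let $M',G',\Phi',\Lambda'$ be the same objects for the graph with vertex $1$ deleted, the averages running over $N-1$ vertices. We write $\E'$ and $\Prob'$ for conditioning on $M'$.

List the neighbors $i_1,\dots,i_k$ of vertex $1$ in random order, and let $V_jV_j^T$ be the corresponding blocks. Put $W_j=e_{i_j}\otimes V_j$, $\bW=(W_1,\dots,W_k)$, and
\[
H=\bW^TG'\bW,\qquad \Xi=\sqrt\eta\,G'\bW .
\]
Then $H^T=H$ and $\im H=\Xi^*\Xi$. Suppose $k\le2Z\le N/2$. Given $M'$, $k$ and any of the other pairs $(i_l,V_l)$, the vertex $i_j$ is uniform on at least $N/2$ vertices. Under this conditioning,
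\begin{equation}\label{cov}
\E\,W_jW_j^T\le\frac{2r}{Nd}=\frac{2\omega\eta}d,\qquad \E\,\varphi(H_{jj})\le2\Phi' .
\end{equation}

The matrices $A$ and $L$ have the forms
\[
\begin{pmatrix}0&\bV\bW^T\\ \bW\bV^T&A'\end{pmatrix},\qquad
\begin{pmatrix}\bV\bV^T&-\bV\bW^T\\ -\bW\bV^T&L'+\bW\bW^T\end{pmatrix}.
\]
For $x\in\mathbb C^d$ write $G(e_1\otimes x)=(\psi_1,\psi')$ and $q=\bV^T\psi_1$. The second block row gives $\psi'=G'\bW f$, where $f=-q$ for $A$ and $f=q-\bW^T\psi'$ for $L$. The first block row then gives
\begin{equation}\label{pq}
z\psi_1+x=\bV p,\qquad
(p,q)=\begin{cases}(Hf,\,-f)&\text{for }A,\\ (f,\,f+Hf)&\text{for }L.\end{cases}
\end{equation}
For $L$, the matrix $1+H$ is invertible because $L'+\bW\bW^T-z$ is. In both cases $p=\sigma(H)q$, so
\begin{equation}\label{schur}
G_{11}=\big(\bV\sigma(H)\bV^T-z\big)^{-1}.
\end{equation}
Moreover
\begin{equation}\label{diss}
\|\Xi f\|^2=\eta\|\psi'\|^2\le\im x^*G_{11}x\le\|x\|\,\|\psi_1\| .
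\end{equation}

To bound $G_{11}$ we discard a few neighbors, using a version of the barrier method of \cite{BSS,SV}.

\begin{lemma}\label{select}
Let $Y_1,\dots,Y_k$ be random complex matrices with $n$ columns, revealed one at a time, with $\E(Y_j^*Y_j\mid\text{past})\le v$. The past includes earlier decisions. There is a rule which accepts or rejects $j$ on seeing $Y_j$, rejects with conditional probability at most $2v(k+n)/\delta^2$, and keeps the sum of $Y_j^*Y_j$ over accepted indices below $\delta^2$. Further indices may be rejected for other reasons.
\end{lemma}

\begin{proof}
Let $S$ be the current sum and $u$ a barrier, initially $\delta^2/2$. We maintain $S<u$ and $\tr(u-S)^{-1}\le2n/\delta^2$. At each step move the barrier to $u'=u+\delta^2/(2k)$, and put
\[
T=(u'-S)^{-1},\qquad \nu=\tr(u-S)^{-1}-\tr T\ge\frac{\delta^2}{2k}\tr T^2 .
\]
Accept the new matrix $Y$ if $\tr YTY^*+\nu^{-1}\tr YT^2Y^*<1$. The left side has conditional mean at most $2v(n+k)/\delta^2$, so Markov's inequality bounds the rejection probability. After an acceptance $S+Y^*Y<u'$, and the Woodbury formula gives
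\[
\tr(u'-S-Y^*Y)^{-1}\le\tr T+\frac{\tr YT^2Y^*}{1-\tr YTY^*}\le\tr T+\nu .
\]
Thus both properties persist. They also persist after any rejection.
\end{proof}

\begin{lemma}\label{sparse}
Let $\eta\le1$ and $Z/2\le k\le2Z$. Suppose that $\Phi'$ and $\omega$ are below a constant depending also on $\delta$. Given $M'$ and $k$, with probability at least $1-e^{-k}$ there is a set $B$ with $|B|\le\varepsilon k$ such that
\begin{equation}\label{nearsparse}
\|f_{B^c}\|+\|(Hf)_{B^c}\|\le C\big(\|\Xi f\|+\delta\|f\|\big)\qquad\text{for all }f\in\mathbb C^{rk}.
\end{equation}
Here $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{select} several times, with $n=rk\le2td$, padding matrices with zero columns.

\emph{First selection.} Reveal the neighbors in order, and let $J$ be the set accepted so far. Take $Y_j=H_{jJ}$, with each block in its original column position. Reject $j$ also if $\|H_{jj}-m\|>\delta$. The accepted $Y_j$ form the strictly lower block triangular part of $H_{JJ}$, and the upper part is its transpose. Hence at every stage
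\begin{equation}\label{HJJ}
\|H_{JJ}-m\|\le3\delta,\qquad \|\Xi_J\|\le C .
\end{equation}
By \eqref{cov}, the conditional mean of $Y_j^*Y_j$ is at most $2\omega\|\Xi_J\|^2/d\le C\omega/d$. Each rejection therefore has conditional probability at most $\bar p=C(\omega+\Phi')/\delta^2$.

\emph{Further selections.} For each deterministic set $S\subset\{1,\dots,k\}$, reveal the neighbors in $S$ first. Let the columns of $U$ be an orthonormal basis of the range of $\Xi_S$. For $j\notin S$ take
\[
Y_j=\begin{pmatrix}\eta^{-1/2}W_j^TU\\ \eta^{1/2}W_j^TG'^*U\end{pmatrix}.
\]
By \eqref{cov} and $\|G'\|\le1/\eta$, we may take $v=4\omega/d$. Rejections again have conditional probability at most $\bar p$. The accepted set $J_S$ satisfies, for all $f$,
\begin{equation}\label{HJS}
\|H_{J_SS}f_S\|\le\delta\|\Xi_Sf_S\|,\qquad \|\Xi_{J_S}^*\Xi_Sf_S\|\le\delta\|\Xi_Sf_S\| .
\end{equation}

A given selection rejects more than $\varepsilon k/2$ indices with probability at most $2^k\bar p^{\,\varepsilon k/2}$. If $\bar p$ is small, then with probability at least $1-e^{-k}$ none of the $2^k+1$ selections does so.

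On this event let $J$ be the outcome of the first selection. Put $S=J^c$ and $B=J_S^c$, so that $|B|\le\varepsilon k$ and $B^c\subset J$. By \eqref{HJJ}, $\|\Xi_Sf_S\|\le\|\Xi f\|+C\|f\|$. Splitting $f=f_J+f_S$ and using \eqref{HJJ} and \eqref{HJS}, we get
\begin{align*}
(\Xi^*\Xi f)_{B^c}&=(\im m)f_{B^c}+O(\delta\|f\|+\delta\|\Xi f\|),\\
(Hf)_{B^c}&=m f_{B^c}+O(\delta\|f\|+\delta\|\Xi f\|).
\end{align*}
The left side of the first line has norm at most $C\|\Xi f\|$, and $\im m\ge c$. This proves \eqref{nearsparse}.
\end{proof}

\begin{lemma}\label{norm}
Let $\delta$ be a sufficiently small constant. There are $C_0\ge1$ and $\Phi_0>0$ such that, if $\Phi'\le\Phi_0$ and $\omega$ is small, the event
\[
\Omega=\{Z/2\le k\le2Z,\ \|\bV\|\le C_1,\ \|G_{11}\|\le C_0\}
\]
satisfies $\Prob'(\Omega^c)\le Ce^{-cZ}$.
\end{lemma}

\begin{proof}
The first two conditions fail with probability $O(e^{-cZ})$, by the binomial tail bound and Lemma \ref{blocks}. The third is automatic for $\eta\ge1$. Let $\eta\le1$, and work on the events of Lemmas \ref{blocks}(b) and \ref{sparse}.

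By \eqref{pq},
\[
\|\psi_1\|+\|q\|+\|f\|\le C(\|p\|+\|x\|).
\]
So \eqref{nearsparse} and \eqref{diss} give
\[
\|p_{B^c}\|+\|q_{B^c}\|\le C\big(\sqrt{\|x\|\,\|\psi_1\|}+\delta\|p\|+\|x\|\big).
\]
Multiplying the first equation of \eqref{pq} by $\bV^T$ gives
\[
\bV^T\bV p_B=zq+\bV^Tx-\bV^T\bV p_{B^c}.
\]
Restrict this identity to $B^c$ and apply \eqref{spread}. We obtain
\[
\|p\|\le C\big(\sqrt{\|x\|\,\|\psi_1\|}+\delta\|p\|+\|x\|\big),
\]
with $C$ independent of $\delta$. For small $\delta$ the middle term is absorbed. Then $\|\psi_1\|\le C(\sqrt{\|x\|\,\|\psi_1\|}+\|x\|)$, that is, $\|\psi_1\|\le C_0\|x\|$.
\end{proof}

We now fix $\delta$ small enough for Lemma \ref{norm} and for two further requirements. First, $\delta\le\frac12\im m$ when $\eta\le1$. Second, for every $\tilde\bV$ and $\tilde H$,
\begin{equation}\label{neumann}
\|\tilde\bV\|\le C_1,\ \ \|\tilde H-m\|\le2\delta\quad\Longrightarrow\quad
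\big\|(\tilde\bV\sigma(\tilde H)\tilde\bV^T-z)^{-1}\big\|\le C .
\end{equation}
This is possible by Lemma \ref{stable}(i) and a Neumann series, since $\sigma(\tilde H)=s+O(\delta)$.

\subsection{Expectations at one vertex}

\begin{proposition}\label{step}
There are constants $\theta<1$ and $\Phi_0>0$ such that, if $\Phi'\le\Phi_0$ and $\omega$ is small,
\begin{align}
\E'\varphi_1&\le\theta\Phi'+C(Z^{-1}+\omega),\label{s1}\\
\E'|g_1-m|^2\mathbf 1_{\mathcal E_1}&\le C(\Phi'+Z^{-1}+\omega).\label{s2}
\end{align}
Moreover both $\E'\ell_1$ and $\E'(g_1-m)\mathbf 1_{\mathcal E_1}$ are equal to
\begin{equation}\label{s3}
\lambda\Lambda'+O(\Phi'+Z^{-1}+\sqrt\omega).
\end{equation}
\end{proposition}

\begin{proof}
Write $\avg$ for the average over $j=1,\dots,k$, taken to be zero if $k=0$. Put $\hat\Phi=\avg\varphi(H_{jj})$ and $\hat\Lambda=\avg\ell(H_{jj})$. Call $j$ \emph{good} if $\|H_{jj}-m\|\le\delta$, and \emph{bad} otherwise. At most $k\hat\Phi/\delta^2$ indices are bad. Let $\Delta_j=H_{jj}-m$ for good $j$ and $\Delta_j=0$ for bad $j$. Define
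\[
s_j=\sigma(m+\Delta_j),\qquad R=\Big(\sum_jV_js_jV_j^T-z\Big)^{-1},\qquad a=\frac1d\tr R .
\]
Since $\im s_j\le0$, we have $\im a\ge0$ and $|a|\le1/\eta$.

\emph{Comparison of $g_1$ with $a$.} Let $H^{\rm off}$ consist of the blocks $H_{jl}$ with $j\ne l$ both good, and put $\tau=\|H^{\rm off}\|_\HS/\sqrt d$. By \eqref{cov}, for good $l$ the conditional mean of $\|H_{jl}\|_\HS^2$ is at most $(2\omega/d)\tr\im H_{ll}\le C\omega r/d$. Hence
\begin{equation}\label{tau}
\E'\tau^2\mathbf 1_\Omega\le C\omega .
\end{equation}
Let $H^{\rm small}$ be the part of the singular value decomposition of $H^{\rm off}$ with singular values at most $\delta$. Put $\tilde H=\operatorname{diag}(m+\Delta_j)+H^{\rm small}$ and $\tilde R=(\bV\sigma(\tilde H)\bV^T-z)^{-1}$.

On $\Omega$, the matrices $G_{11}$, $\tilde R$ and $R$ are bounded, by \eqref{neumann}. The rank of $H-\tilde H$ is at most $Cd(\hat\Phi+\tau^2)$. By \eqref{schur} and the resolvent identity, so is the rank of $G_{11}-\tilde R$. Also $\|\tilde R-R\|_\HS\le C\sqrt d\,\tau$. As $g_1$ and $a$ are bounded, it follows that
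\begin{equation}\label{ga}
|g_1-a|\le C(\hat\Phi+\tau)\qquad\text{on }\Omega .
\end{equation}

\emph{The equation for $a$.} Let $R_j$ be $R$ with the $j$-th term omitted. Put $t_k=rk/d$ and
\[
Q_j=V_j^TR_jV_j,\qquad T_j=s_jV_j^TRV_j,\qquad D_j=s_jQ_j-sa .
\]
These matrices are bounded on $\Omega$. The resolvent identity gives $(1+s_jQ_j)(1-T_j)=1$, and the definition of $R$ gives $1+za=d^{-1}\sum_j\tr T_j$. Summing the traces of the first identity, we obtain
\begin{equation}\label{exact}
P(a)=(t_k-t)sa+t_k\avg r^{-1}\tr\big[D_j(1-T_j)\big].
\end{equation}

The fluctuations in this equation are measured by
\begin{gather*}
\Theta_j=(Q_j-d^{-1}\tr R_j)\,\mathbf 1\{\|\bV_{\{j\}^c}\|\le C_1\},\\
\zeta^2=(t_k-t)^2+\avg\|\Theta_j\|^2+Z^{-1}.
\end{gather*}
Given $M'$ and $k$, the matrix $V_j$ is independent of $R_j$ and of the indicator. So \eqref{neumann} and Lemma \ref{blocks}(a) give $\E'(\Theta_j\mid k)=0$ and $\E'\zeta^2\le C/Z$. On $\Omega$ we have $\zeta\le C$, and $Q_j-a=\Theta_j+O(1/Z)$ because $R-R_j$ has rank at most $r$.

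Since $\avg\|\Delta_j\|^2\le\hat\Phi$, equations \eqref{exact}, \eqref{factor} and Lemma \ref{stable}(ii) show that, on $\Omega$,
\[
|a-m|^2+\avg\|D_j\|^2\le C(\hat\Phi+\zeta^2).
\]
We now expand \eqref{exact} to first order, using
\begin{align*}
P(a)&=(zsm-1/m)(a-m)+zs(a-m)^2,\\
1-T_j&=(1+sm)^{-1}+O(|a-m|+\|D_j\|),\\
D_j&=m\sigma'(m)\Delta_j+s(Q_j-a)+O(\|\Delta_j\|^2+\|Q_j-m\|^2).
\end{align*}
We divide by $zsm-1/m$, whose modulus is at least $c|z|$. Also $\avg r^{-1}\tr\Delta_j=\hat\Lambda+O(\hat\Phi)$. With \eqref{lambda} and \eqref{ga} the result is
\begin{equation}\label{expansion}
g_1-m=\lambda\hat\Lambda+\xi+O(\hat\Phi+\zeta^2+\tau)\qquad\text{on }\Omega .
\end{equation}
Here $\xi$ is a linear combination of $t_k-t$ and $\avg r^{-1}\tr\Theta_j$, with bounded deterministic coefficients. In particular $|\xi|\le C\zeta$. Since $\E t_k-t=-t/N$, we have $|\E'\xi|\le C/Z$. Lemma \ref{norm} and the Cauchy--Schwarz inequality then give $|\E'\xi\mathbf 1_\Omega|\le C/Z$.

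\emph{Expectations.} Each neighbor is uniformly distributed, so $\E'\hat\Phi\le\Phi'$ and $\E'\hat\Lambda\mathbf 1_\Omega=\Lambda'+O(e^{-cZ})$. By \eqref{cov},
\[
\E'\hat\Phi^2\mathbf 1_\Omega\le2\Phi'^2+C/Z .
\]
Choose $\theta'$ with $\sup_{\mathcal D}|\lambda|^2<\theta'<1$. Using $|\hat\Lambda|^2\le\hat\Phi$, \eqref{expansion} and Lemma \ref{blocks}(a), we find on $\Omega$
\[
|g_1-m|^2\le\E_V\|V^TG_{11}V-m\|^2\le\theta'\hat\Phi+C(\hat\Phi^2+\zeta^2+\tau^2).
\]
Take expectations, use \eqref{tau}, and decrease $\Phi_0$ so that $\theta=\theta'+2C\Phi_0<1$. The complement of $\Omega$ contributes $O(e^{-cZ})$, since $\varphi_1$, $\ell_1$ and $g_1\mathbf 1_{\mathcal E_1}$ are bounded. This proves \eqref{s1} and \eqref{s2}.

The mean of \eqref{expansion} gives \eqref{s3} for $(g_1-m)\mathbf 1_{\mathcal E_1}$. Finally $\ell(h)=r^{-1}\tr h-m+O(\|h-m\|^2)$. So on $\Omega$ we have $\ell_1=g_1-m+O(|g_1-m|^2+Z^{-1})$, which gives \eqref{s3} for $\ell_1$.
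\end{proof}

\subsection{From one vertex to the whole graph}

\begin{proof}[Proof of Theorem \ref{T2}]
We first show that deleting a vertex has a small effect:
\begin{equation}\label{delete}
\E|\Phi-\Phi'|+\E|\Lambda-\Lambda'|\le C\omega .
\end{equation}
Removing the edges at vertex $1$ changes $M$ by a matrix of rank at most $2rk$. It therefore changes $G$ by a matrix $D$ of trace norm $\|D\|_1\le4rk/\eta$. For a unit vector $w\in\mathbb C^{Nd}$ we have $N^{-1}\sum_i\E_V\|V^Tw_i\|^2=r/(Nd)$. The singular value decomposition of $D$ and the Cauchy--Schwarz inequality now give
\[
\frac1N\sum_i\E_V\|V^TD_{ii}V\|\le\frac r{Nd}\|D\|_1\le C\omega\frac kZ .
\]
Omitting vertex $1$ from the averages costs $C/(N\eta)$, because $\varphi(h)$ and $|\ell(h)|$ are at most $\|h-m\|$. Since $\varphi$ and $\ell$ are Lipschitz and $\E k\le Z$, this proves \eqref{delete}.

Next we show that $\Phi$ is unlikely to take intermediate values. Let $0\le\chi\le1$ be a Lipschitz function supported in $[\Phi_0/4,\Phi_0]$ and equal to $1$ on $[\Phi_0/3,\Phi_0/2]$. The symmetry of the vertices, \eqref{delete} and \eqref{s1} give
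\begin{align*}
\E\chi(\Phi)\Phi=\E\chi(\Phi)\varphi_1
&\le\E\chi(\Phi')\varphi_1+C\omega\\
&\le\E\chi(\Phi')(\theta\Phi'+C/Z)+C\omega\\
&\le\E\chi(\Phi)(\theta\Phi+C/Z)+C\omega .
\end{align*}
For large $Z$ we have $(1-\theta)x-C/Z\ge c$ on the support of $\chi$. Therefore
\begin{equation}\label{gap}
\Prob(\Phi_0/3\le\Phi\le\Phi_0/2)\le C\omega .
\end{equation}
The right side contains no term depending on $Z$ alone, so it can be summed over arbitrarily many scales.

For $h=V^TG_{ii}V$ we have $\|\partial_\eta h\|\le\|\im h\|/\eta$, and likewise $|\partial_\eta m|\le\im m/\eta$. The function $\varphi$ is constant where $\|h-m\|>\delta$. Hence $|\partial_\eta\Phi|\le C/\eta$ almost everywhere. Also $\Phi\to0$ as $\eta\to\infty$.

Choose $c$ so that $\Phi$ varies by at most $\Phi_0/6$ between consecutive points $\eta_l=\eta e^{cl}$, $l\ge0$. If $\Phi>\Phi_0/2$ at $\eta$, then the event in \eqref{gap} occurs at some $\eta_l$. Summing \eqref{gap} over $l$, and then using \eqref{delete} and Markov's inequality, we obtain
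\begin{equation}\label{apriori}
\Prob(\Phi>\Phi_0/2)\le C\omega,\qquad \Prob(\Phi'>\Phi_0)\le C\omega .
\end{equation}

Together with Lemma \ref{norm}, this proves the first claim of the theorem. By \eqref{s1}, \eqref{delete} and \eqref{apriori},
\[
\E\Phi=\E\varphi_1\le\theta\,\E\Phi+C(Z^{-1}+\omega).
\]
So $\E\Phi'\le C(Z^{-1}+\omega)$, and \eqref{s2} gives the second claim. In the same way \eqref{s3} yields
\[
\E\Lambda=\E\ell_1=\lambda\,\E\Lambda+O(Z^{-1}+\sqrt\omega).
\]
As $|1-\lambda|\ge c$, we get $\E\Lambda'=O(Z^{-1}+\sqrt\omega)$. The other half of \eqref{s3} gives the third claim.
\end{proof}

\section{Universality of the density and other ensembles}

\subsection{The limiting spectral density}

Theorem \ref{T2} does not bound $g_i$ outside $\mathcal E_i$. The next lemma shows that little spectral mass lies there. Fix bulk intervals $I\subset I_1\subset I_2$, each in the interior of the next, and apply Theorem \ref{T2} on $I_2$.

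\begin{lemma}\label{mass}
Let $g$ be the Stieltjes transform of a probability measure, and let $\eta>0$. Suppose that $F\subset I_2$ is measurable and that $|g(E+i\eta)|\le C_0$ on $I_2\setminus F$. Then
\[
\int_{I_1\cap F}\im g(E+i\eta)\,dE\le C|F|^{1/2}.
\]
\end{lemma}

\begin{proof}
For $y>0$ put $u=g^2/(g+iy)$, which is analytic in the upper half-plane. Since $|g+iy|\ge\max(|g|,y)$,
\[
|u-g|\le y,\qquad |u(z)|\le\frac{|g(z)|^2}y\le\frac1{y(\im z)^2}.
\]
Take a third primitive of $u(\cdot+i\eta)$, based at a point of $I_2+i$. By the last bound it is $O(1/y)$ on $I_2$, uniformly in $\eta$. Let $0\le\chi\le1$ be smooth, supported in $I_2$ and equal to $1$ on $I_1$. Three integrations by parts give $|\int\chi(E)u(E+i\eta)\,dE|\le C/y$. On $I_2\setminus F$ we have $|u|\le C_0^2/y$. Therefore
\[
\int_F\chi\im g\le\int_F\chi\im u+y|F|\le C/y+y|F| .
\]
Optimize over $y$.
\end{proof}

Take $F_i=\{E\in I_2:\|G_{ii}(E+i\eta)\|>C_0\}$. By Theorem \ref{T2}, $\E|F_i|\le C(e^{-cZ}+\omega)$. Lemma \ref{mass} and Jensen's inequality give
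\begin{equation}\label{badmass}
\E\int_{I_1\cap F_i}\im g_i\,dE\le C(e^{-cZ}+\sqrt\omega).
\end{equation}
Combining this with the other two bounds of Theorem \ref{T2}, we obtain
\begin{align}
\int_{I_1}|\E\im g_i-\im m|\,dE&\le C(Z^{-1}+\sqrt\omega),\label{L1a}\\
\E\int_{I_1}|\im g_i-\im m|\,dE&\le C(Z^{-1/2}+\sqrt\omega).\label{L1b}
\end{align}

The atom at the origin is controlled by rank. The ranks of $A$ and $L$ are at most $2r$ and $r$ times the number of edges, respectively. That number is concentrated at $NZ/2$. Hence
\begin{equation}\label{atom}
\E\big(w_0-\mu_N(\{0\})\big)_+\to0\qquad\text{as }N\to\infty,
\end{equation}
uniformly for $Z$ bounded away from zero.

\begin{proof}[Proof of Theorem \ref{T1} for Erd\H{o}s--R\'enyi graphs]
The function $\E g_1$ is the Stieltjes transform of $\E\mu_N$. In \eqref{L1a} let $N\to\infty$ along the chosen subsequence, and then $\eta\to0$. Testing against continuous functions supported in $I_1$ gives $|\mu_d-\mu|(I)\le C/Z$.

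The same limits in \eqref{badmass} show that, for continuous $0\le\chi\le1$ supported in $I_1$,
\[
\int\chi\,d\mu_d\le\frac{C_0}\pi\int\chi\,dE+Ce^{-cZ}.
\]
This bounds the singular part.

By \eqref{atom}, and since $\{0\}$ is closed, $\mu_d(\{0\})\ge w_0$. Let $\mathcal K$ be any finite union of bulk intervals. Both measures have mass one, so
\[
|\mu_d-\mu|(\mathbb R)=2(\mu-\mu_d)_+(\mathbb R)\le2|\mu_d-\mu|(\mathcal K)+2\int_{\mathcal K^c}\rho\,dE .
\]
Let $Z\to\infty$, and then let $\mathcal K$ exhaust the bulk.
\end{proof}

\subsection{Finite graphs and eigenvectors}

\begin{proof}[Proof of Theorem \ref{T3}]
(a) Choose $\eta$ with $r/N\ll\eta\ll b$. The function $\rho_N=(\pi N)^{-1}\sum_i\im g_i(\cdot+i\eta)$ is the convolution of $\mu_N$ with the Cauchy law of width $\eta$. For $\mathcal K$ as above, \eqref{L1b} gives $\E\int_{\mathcal K}|\rho_N-\rho|\to0$.

Let $J^\circ$ be the set of points of $J\cap\mathcal K$ at distance at least $\sqrt{\eta b}$ from $J^c$. The Cauchy tail gives
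\[
\sum_J\Big(\int_{J^\circ}\rho_N-\mu_N(J)\Big)_+\le\sqrt{\eta/b}\to0 .
\]
The sets $J^\circ$ cover $\mathcal K$ up to Lebesgue measure $o(1)$. The interval containing $0$ eventually misses $\mathcal K$, and we treat it by \eqref{atom}. It follows that
\[
\limsup\ \E\sum_J\big(\mu(J)-\mu_N(J)\big)_+\le\int_{\mathcal K^c}\rho\,dE .
\]
The sum in (a) is twice the sum on the left. Let $\mathcal K$ exhaust the bulk.

(b) Put $\eta=\kappa r/(2C_0N)$, so that $\omega=2C_0/\kappa$. We may assume $\eta\le1$, since otherwise the sum vanishes. Suppose that $E_\beta\in I$ and $\|u_i^\beta\|^2>\kappa r/N=2C_0\eta$. For $E\in I_1$ with $|E-E_\beta|\le\eta$, the spectral theorem gives
\[
\im G_{ii}(E+i\eta)\ge\frac{u_i^\beta(u_i^\beta)^T}{2\eta},
\]
so $E\in F_i$. These energies have measure at least $c\eta$. The term $\beta$ of the spectral decomposition thus contributes at least $c\|u_i^\beta\|^2/d$ to $\int_{I_1\cap F_i}\im g_i\,dE$. Sum over $\beta$, average over $i$, and apply \eqref{badmass}.
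\end{proof}

\subsection{Random regular graphs}

\begin{proof}[Proof of Theorem \ref{T1} for regular graphs]
As $N\to\infty$, the weighted graph converges locally to the $Z$-regular tree with independent blocks.

On this tree, and on its subtrees, $M$ is almost surely essentially self-adjoint on finitely supported vectors. To see this, choose $T$ with $Z\,\Prob(\|X\|>T)<1$. The edges with $\|X\|>T$ then form finite clusters. Let $S_n$ be the union of the clusters, including single vertices, that meet the ball of radius $n$. If $\psi\in\ell^2$ and $M\psi=\pm i\psi$, the imaginary part of $\sum_{j\in S_n}\psi_j^*(M\psi)_j$ gives
\[
\sum_{j\in S_n}\|\psi_j\|^2\le T\sum_{j\in S_n,\ l\notin S_n,\ l\sim j}\|\psi_j\|\,\|\psi_l\|\longrightarrow0 .
\]
Hence $\psi=0$.

Convergence on a common core implies strong resolvent convergence \cite[Theorem VIII.25]{RS}. So, as in \cite{BL}, the Stieltjes transform of $\mu_d$ is $\E g_1$, where $1$ is the root of the tree.

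Let $\Gamma$ be the root block of the resolvent on the tree in which every vertex has $Z-1$ children. Formulas \eqref{pq}--\eqref{diss} hold at the root of this tree with $k=Z-1$, and at the root of the regular tree with $k=Z$. In both cases
\[
H=\operatorname{diag}(V_j^T\Gamma_jV_j),
\]
with independent copies $\Gamma_j$ of $\Gamma$. Redefine $\Phi'=\E\varphi(V^T\Gamma V)$ and $\Lambda'=\E\ell(V^T\Gamma V)$. These are now deterministic.

The matrix $H$ is block diagonal, and its good blocks satisfy $\im H_{jj}\ge c$ for $\eta\le1$. So \eqref{nearsparse} holds with $B$ equal to the set of bad indices. This set has more than $\varepsilon k$ elements with probability at most $2^k(\Phi'/\delta^2)^{\varepsilon k}$. Also $\tau=0$ and $t_k-t=O(1/Z)$. Thus Lemma \ref{norm} and Proposition \ref{step} hold with the same proofs, with $\omega=0$ and $\E'=\E$.

For $k=Z-1$ we have $\E\varphi_1=\Phi'$ and $\E\ell_1=\Lambda'$. By \eqref{s1}, $\Phi'\le\Phi_0$ implies $\Phi'\le C/Z$. The function $\Phi'$ is continuous in $\eta$ and vanishes at infinity. For large $Z$ it follows that $\Phi'\le C/Z$ on all of $\mathcal D$. Then \eqref{s3} gives $\Lambda'=O(1/Z)$.

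Taking $k=Z$, we obtain the three bounds of Theorem \ref{T2} at the root, with $\omega=0$. The rank bound \eqref{atom} also holds, and the argument of Section 3.1 applies unchanged.
\end{proof}

\section{Conclusions}

For isotropic blocks satisfying \eqref{HW}, of any rank $r=o(d)$, the Effective Medium and Marchenko--Pastur distributions are limits in total variation. On Erd\H{o}s--R\'enyi graphs with $N\ge4Z$, they also describe the bulk at every resolution much larger than $r/N$, with an error that is small for large $Z$ uniformly in $N$. For fixed $r$ and large fixed $Z$, the bulk eigenvectors carry on average most of their weight on a number of vertices proportional to $N$.

We have not obtained rates at the spectral edges or at the origin, nor a local law on scales below $r/N$. For regular graphs only the limit $N\to\infty$ is treated. Columns of unequal lengths and the maximal rank ensembles of \cite{CP} at fixed $Z$ are not covered.

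\end{document}
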